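\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Lp}{\mathscr{L}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{defn}{Definition}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Approximation of distributed delays by the binomial formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with distributed delays whose kernel is an exponential polynomial on a bounded interval. Lu, Di Loreto, Eberard and Simon proved, by means of the M\"untz--Sz\'asz theorem, that such an operator is a limit in the graph topology of distributed delays having only stable exponents. We give a proof of a few lines which needs only the binomial formula. The kernel is multiplied by $1-(1-\e^{-\beta t})^n$, where $\beta>0$ exceeds the real parts of its exponents. All exponents then move into the open left half-plane, and the relative error decays geometrically in $n$. The same multiplier also yields approximation by lumped systems. The construction is applied to a stabilization example.
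\end{abstract}
\end{frontmatter}

%====================================================================
\section{Introduction}\label{sec1}

Distributed delays have been a tool for stabilizing time-delay systems since the work of Olbrot~\cite{olbrot}. They are the basic element of finite spectrum assignment~\cite{manitius}, and they occur in the B\'ezout factorizations of Kamen et al.~\cite{kamen}. A controller obtained by these methods has to evaluate integrals
\begin{equation}\label{eq:dd}
y(t)=\int_{\vartheta_1}^{\vartheta_2}f(\tau)\,u(t-\tau)\,\mathrm{d}\tau,
\qquad 0\le\vartheta_1<\vartheta_2<\infty,
\end{equation}
where $f$ is a finite linear combination of functions $t^j\e^{\lambda t}$. If every exponent $\lambda$ has negative real part, stable filters and pointwise delays realize~(\ref{eq:dd}) exactly. Otherwise this realization contains an unstable pole-zero cancellation, and an approximation is needed.
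\medskip

Replacing the integral by a quadrature rule may destabilize the closed loop~\cite{vanassche}. Remedies based on low-pass filtering were given in~\cite{mirkin} and~\cite{mondie}. Lu, Di Loreto, Eberard and Simon~\cite{lu} then placed the problem in the graph topology. Their main result \cite[Theorem~3 and Corollary~2]{lu} is that kernels with stable exponents are dense among all the kernels in~(\ref{eq:dd}). Their proof splits a kernel into elementary pieces, makes a logarithmic change of variable, applies the M\"untz--Sz\'asz theorem, carries the estimate over to derivatives of transfer functions, and reassembles the pieces. A separate construction, with Bernstein polynomials, gives an error $\varepsilon$ for an order proportional to $\varepsilon^{-3}$. There are also a journal version~\cite{lujournal} and a thesis~\cite{luthesis}, whose full texts we have not consulted; our comparisons and statement numbers refer to~\cite{lu}. On the half-line, approximation by exponential sums is studied in~\cite{kammler}, and by Erlang mixtures in~\cite{ritschel}.
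\medskip

The argument of~\cite{lu} can be shortened by standard means. For $\alpha>0$, one approximates $\e^{\alpha t}f(t)$ by a polynomial in $t$ or in $\e^{-\alpha t}$, using the Weierstrass theorem or a truncated power series. This still rests on an approximation theorem or on the convergence of an expansion of $f$. We show here that neither is needed. The density theorem can be read from the finite identity
\begin{equation}\label{eq:key}
f(t)=\sum_{k=1}^{n}(-1)^{k+1}\binom{n}{k}\e^{-k\beta t}f(t)
\;+\;(1-\e^{-\beta t})^n f(t).
\end{equation}
For $\beta$ large enough, the sum has only stable exponents. With $\beta$ fixed, the last term tends to zero geometrically on a bounded interval. The proof handles all kernels in one step, and an order $O(\ln(1/\varepsilon))$ suffices for a given kernel.

The polynomial $1-(1-x)^n$ behind~(\ref{eq:key}) is classical. It is $x$ times a partial sum of the Neumann series for $1/x$. Polynomials of this type underlie Kuhn's proof of the Weierstrass theorem~\cite{kuhn} and the proof of the Stone--Weierstrass theorem by Brosowski and Deutsch~\cite{brosowski}. Our contribution is to use it as a multiplier of the kernel, so that the only function to be approximated is the constant $1$. We know of no earlier proof of the density theorem along these lines.
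\medskip

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} contains the whole proof of the main result. The rest consists of complements: Section~\ref{sec4} discusses the order of the approximation and the case of lumped systems, and Section~\ref{sec5} treats a stabilization example.

%====================================================================
\section{Convolution operators and distributed delays}\label{sec2}

\subsection{Convolution algebra}

Let $\A$ be the set of causal distributions $f=f_a+\sum_{m\ge0}a_m\delta(\cdot-t_m)$, with $f_a\in\Lp_1(\R_+)$, $0=t_0<t_1<\cdots$, and
$$
\|f\|_\A=\|f_a\|_{\Lp_1}+\sum_{m\ge0}|a_m|<\infty .
$$
It is a commutative Banach algebra under convolution, with unit $\delta$~\cite{desoer}. On integrable functions, its norm is the $\Lp_1$-norm. We write $\hat f$ for the Laplace transform of $f$, and $\mathscr{B}(f,\varepsilon)$ for the closed ball of $\A$ with center $f$ and radius $\varepsilon$.

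\subsection{Distributed delays}

Let $\I_{a,b}=[a,b]$, with $0\le a<b<\infty$. Following~\cite{lu}, we denote by $\K(\I_{a,b})$ the space of functions that vanish outside $\I_{a,b}$ and are given on it by a finite sum
\begin{equation}\label{eq:kernel}
f(t)=\sum_{i,j}c_{ij}\,t^j\e^{\lambda_i t},
\qquad c_{ij},\lambda_i\in\mathbb{C},\quad j\in\{0,1,2,\ldots\}.
\end{equation}
The $\lambda_i$ are called the exponents of $f$. The subspace $\K_s(\I_{a,b})$ consists of the sums in which every exponent is stable, that is, $\mathrm{Re}\,\lambda_i<0$.

\begin{defn}
The operator $u\mapsto f\ast u$ is called a distributed delay when $f\in\K(\I_{\vartheta_1,\vartheta_2})$ for some $0\le\vartheta_1<\vartheta_2<\infty$.
\end{defn}

To allow for parallel connections, let $\G$ be the space of finite sums of such kernels, on intervals which may differ. Let $\G_s$ be the corresponding space for kernels with stable exponents.

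Given $\vartheta>0$, the elementary kernel $\theta_\lambda$ equals $\e^{\lambda t}$ on $\I_{0,\vartheta}$ and zero elsewhere. Its transform is $\hat\theta_\lambda(s)=(1-\e^{-(s-\lambda)\vartheta})/(s-\lambda)$, and $y=\theta_\lambda\ast u$ satisfies
$$
\dot y(t)=\lambda y(t)+u(t)-\e^{\lambda\vartheta}u(t-\vartheta).
$$
This realization is exponentially stable exactly when $\mathrm{Re}\,\lambda<0$, which explains the role of $\K_s$.

%====================================================================
\section{Approximation of distributed delays}\label{sec3}

\subsection{Comments on the topology}

Two systems are close in the graph topology when they have coprime factorizations that are close in $\A$~\cite[Ch.~7]{vidyasagar}. Every $f\in\A$ has the coprime factorization $(f,\delta)$. So $\|f-f_n\|_\A\to0$ implies $f_n\to f$ in the graph topology. This norm convergence is what is established in~\cite{lu}, and it is what we prove.

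\subsection{Kernel approximations}

\begin{thm}\label{thm:main}
Let $f\in\K(\I_{\vartheta_1,\vartheta_2})$, and let $\beta>0$ be larger than the real part of every exponent of $f$. For $n\ge1$, put
\begin{equation}\label{eq:fn}
f_n(t)=\bigl[1-(1-\e^{-\beta t})^n\bigr]f(t).
\end{equation}
Then $f_n\in\K_s(\I_{\vartheta_1,\vartheta_2})$ and, with $q=1-\e^{-\beta\vartheta_2}<1$,
$$
|f(t)-f_n(t)|\le q^n|f(t)|\quad\text{for all }t,
\qquad
\|f-f_n\|_\A\le q^n\|f\|_\A .
$$
\end{thm}

\begin{pf}
By the binomial formula, the bracket in~(\ref{eq:fn}) is a linear combination of the functions $\e^{-k\beta t}$ with $1\le k\le n$. So the exponents of $f_n$ are of the form $\lambda_i-k\beta$, and have negative real parts. The error is $f(t)-f_n(t)=(1-\e^{-\beta t})^nf(t)$, and $0\le1-\e^{-\beta t}\le q$ on $\I_{\vartheta_1,\vartheta_2}$. This gives the first inequality, and integration gives the second.\hfill$\Box$
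\end{pf}

Since $q^n\to0$, we have obtained the density theorem \cite[Corollary~2]{lu}. Its extension to $\G$ follows by treating each summand.

\begin{cor}\label{cor:dense}
Every kernel in $\K(\I_{\vartheta_1,\vartheta_2})$ is the limit of a sequence in $\K_s(\I_{\vartheta_1,\vartheta_2})$, uniformly, in the $\A$-norm, and in the graph topology. The same holds for $\G$ and $\G_s$.
\end{cor}

For $f=\theta_\lambda$, the approximant is
\begin{equation}\label{eq:elem}
f_n=\sum_{k=1}^n(-1)^{k+1}\binom nk\,\theta_{\lambda-k\beta}.
\end{equation}
It is a parallel connection of $n$ stable elementary delays, which is the form sought in~\cite{lu}.

In~\cite{lu}, density is deduced from a substitution rule, which allows arbitrary approximants of the elementary kernels. We did not need this rule. We include it so that \cite[Theorem~3]{lu} is covered as well. Its error estimate is the triangle inequality used there, written in the time domain.

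\begin{thm}\label{thm:subst}
Let $\vartheta>0$ and $\varepsilon_i>0$, and let $g$ be given by the finite sums
$$
\hat g(s)=\sum_{i,k}\hat g_{ik}(\e^{-\vartheta s})\,\hat\theta_{\lambda_i}^{(k)}(s),
\qquad \hat g_{ik}(z)=\sum_{l\ge0}c_{ikl}\,z^l .
$$
The sets $\K_s(\I_{0,\vartheta})\cap\mathscr{B}(\theta_{\lambda_i},\varepsilon_i)$ are nonempty. For any choice of $\psi_i$ in these sets, the kernel defined by
$$
\hat g_{\mathrm{app}}(s)=\sum_{i,k}\hat g_{ik}(\e^{-\vartheta s})\,\hat\psi_i^{(k)}(s)
$$
belongs to $\G_s$, and to $\K_s(\I_{0,\vartheta})$ if the $\hat g_{ik}$ are constants. It satisfies
$$
\|g-g_{\mathrm{app}}\|_\A\le M\max_i\varepsilon_i,
\qquad M=\sum_{i,k,l}|c_{ikl}|\,\vartheta^k .
$$
\end{thm}

\begin{pf}
The sets are nonempty by Theorem~\ref{thm:main}. For $h\in\K(\I_{0,\vartheta})$, the function $\e^{-l\vartheta s}\hat h^{(k)}(s)$ is the transform of $(l\vartheta-t)^kh(t-l\vartheta)$. This kernel lies in $\K(\I_{l\vartheta,(l+1)\vartheta})$, has the exponents of $h$, and has norm at most $\vartheta^k\|h\|_\A$. Multiply it by $c_{ikl}$ and sum, with $h=\psi_i$ for the membership and $h=\theta_{\lambda_i}-\psi_i$ for the bound.\hfill$\Box$
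\end{pf}

In~\cite{lu} the membership is written $g_{\mathrm{app}}\in\K_s(\I_{0,\vartheta})$ in all cases. It has to be read up to sums of time shifts, as above: for $\hat g=\e^{-\vartheta s}\hat\theta_\lambda$, the kernel $g_{\mathrm{app}}$ is supported in $\I_{\vartheta,2\vartheta}$.

%====================================================================
\section{Discussion on the approximation}\label{sec4}

\subsection{Order, time and frequency properties}\label{sec4-1}

We keep the assumptions of Theorem~\ref{thm:main}. The multiplier in~(\ref{eq:fn}) takes its values in $[0,1]$ for $t\ge0$. Hence real kernels stay real, nonnegative kernels stay nonnegative, and $\|f_n\|_\A\le\|f\|_\A$. By Young's inequality, for $1\le p\le\infty$ and $u\in\Lp_p(\R_+)$,
$$
\|f\ast u-f_n\ast u\|_{\Lp_p}\le q^n\|f\|_\A\|u\|_{\Lp_p}.
$$
In the frequency domain,
$$
\hat f_n(s)=\sum_{k=1}^n(-1)^{k+1}\binom nk\hat f(s+k\beta),
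\qquad
\sup_{\mathrm{Re}\,s\ge0}|\hat f(s)-\hat f_n(s)|\le q^n\|f\|_\A .
$$
Since $q\le\exp(-\e^{-\beta\vartheta_2})$, an accuracy $0<\varepsilon<\|f\|_\A$ is reached as soon as
$$
n\ge\e^{\beta\vartheta_2}\ln\bigl(\|f\|_\A/\varepsilon\bigr).
$$

This has two practical limits. The factor $\e^{\beta\vartheta_2}$ is large for long delays or strongly unstable exponents. Also, the coefficients in~(\ref{eq:elem}) alternate in sign and their moduli add up to $2^n-1$, so high orders are sensitive to rounding.

The order can be lowered by the choice of polynomial familiar from Chebyshev iteration~\cite{golub}. Let $P$ be any polynomial of degree $n$ with $P(0)=1$. As in Theorem~\ref{thm:main}, the kernel $[1-P(\e^{-\beta t})]f(t)$ has exponents $\lambda_i-k\beta$ with $1\le k\le n$, and its error is $P(\e^{-\beta t})f(t)$. Put $a=\e^{-\beta\vartheta_2}$ and $b=\e^{-\beta\vartheta_1}$, and take
\begin{equation}\label{eq:cheb}
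P(x)=T_n\Bigl(\frac{b+a-2x}{b-a}\Bigr)\Big/\,T_n\Bigl(\frac{b+a}{b-a}\Bigr),
\end{equation}
where $T_n(\cos\varphi)=\cos n\varphi$. For $x\in[a,b]$, the numerator has modulus at most one. So both bounds of Theorem~\ref{thm:main} hold for this kernel, with $q^n$ replaced by
$$
1\big/\,T_n\bigl(\coth(\beta(\vartheta_2-\vartheta_1)/2)\bigr).
$$

\subsection{Lumped systems and prescribed exponents}\label{sec4-2}

Two further facts appear in~\cite{lu}. Every integrable kernel can be approximated by a stable lumped system, and the exponents of the approximants may be taken among $-\alpha,-2\alpha,\ldots$ for any given $\alpha>0$. Both follow from the same multiplier, if $n$ and $\beta$ grow together. The next lemma is Kuhn's approximation of a step~\cite{kuhn}, transposed to the half-line.

\begin{lem}\label{lem:step}
Let $\beta,\vartheta>0$, $n=\lceil\e^{\beta\vartheta}\rceil$, and $w(t)=1-(1-\e^{-\beta t})^n$ for $t\ge0$. Then the indicator function $\theta_0$ of $\I_{0,\vartheta}$ satisfies $\|\theta_0-w\|_\A\le3/\beta$.
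\end{lem}

\begin{pf}
Put $x=\e^{-\beta t}\in(0,1]$. Bernoulli's inequality gives $(1-x)^n\ge1-nx$, and also $nx(1-x)^n\le(1+x)^n(1-x)^n\le1$. Since $\e^{\beta\vartheta}\le n\le2\e^{\beta\vartheta}$, we get
$$
0\le1-w(t)\le\frac1{nx}\le\e^{-\beta(\vartheta-t)},
\qquad
0\le w(t)\le nx\le2\e^{-\beta(t-\vartheta)}.
$$
Integrate the first bound over $[0,\vartheta]$ and the second over $(\vartheta,\infty)$.\hfill$\Box$
\end{pf}

We recover the following classical statement.

\begin{thm}\label{thm:lumped}
For every $\alpha>0$, the linear span of the functions $\e^{-k\alpha t}$, $k=1,2,\ldots$, is dense in $\Lp_1(\R_+)$.
\end{thm}

\begin{pf}
Apply Lemma~\ref{lem:step} with $\beta=m\alpha$, and let the integer $m$ tend to infinity. The closed span thus contains the indicator function of every interval $\I_{0,\vartheta}$. It therefore contains the step functions with bounded support, which are dense in $\Lp_1(\R_+)$.\hfill$\Box$
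\end{pf}

The elements of this span have stable, strictly proper, rational transforms, so \cite[Theorem~1 and Corollary~1]{lu} follow. If an integrable kernel vanishes outside $\I_{\vartheta_1,\vartheta_2}$, setting its approximant to zero outside this interval does not increase the error. Such a kernel is thus a limit, in the $\A$-norm, of elements of $\K_s(\I_{\vartheta_1,\vartheta_2})$ with exponents among $-\alpha,-2\alpha,\ldots$

%====================================================================
\section{Application to stabilization}\label{sec5}

We take the example of~\cite[Section~5]{lu}, with the factorization and the small gain argument used there. The plant $\e^{-s}/(s-1)$ equals $\hat N/\hat D$, where, with $\vartheta=1$,
$$
\hat N=\frac{\e^{-s}}{s+1},\qquad
\hat D=\frac{s-1}{s+1},\qquad
2\e\,\hat N+(1+2\hat\theta_1)\hat D=1 .
$$
Replace $\theta_1$ by a kernel $\psi\in\K_s(\I_{0,1})$, and use the compensator $2\e/(1+2\hat\psi)$ in negative feedback. Each closed-loop transfer function is then the transform of an element of $\A$, divided by
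$$
2\e\,\hat N+(1+2\hat\psi)\hat D=1-2\hat D\,(\hat\theta_1-\hat\psi).
$$
Now $D=\delta-2\e^{-t}$ has norm $3$. Hence this denominator is the transform of a unit of $\A$, and the loop is BIBO stable, whenever $\|\theta_1-\psi\|_\A<1/6$.

We have $\|\theta_1\|_\A=\e-1$, and we choose $\beta=2$. The approximant~(\ref{eq:elem}) meets the condition for $n=17$, since $(\e-1)(1-\e^{-2})^{17}<0.146$. With the polynomial~(\ref{eq:cheb}), the order $n=4$ is enough, since $T_4(x)=8x^4-8x^2+1$ and $\coth1>1.313$ give
$$
\|\theta_1-\psi\|_\A\le\frac{\e-1}{T_4(\coth1)}<\frac{1.719}{10.98}<\frac16 .
$$
Four elementary delays, with exponents $-1$, $-3$, $-5$ and $-7$, thus give a stabilizing compensator. These orders are sufficient, and we do not claim that they are minimal.

%====================================================================
\section{Conclusion}\label{sec6}

For exponential-polynomial kernels on a bounded interval, the density of kernels with stable exponents follows from the binomial formula. One multiplication moves the exponents into the open left half-plane and leaves an error known in closed form. The existence of the approximation, its construction and its geometric convergence all come from this single step.

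\end{document}
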